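\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\numberwithin{example}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title[Interpolation with few bounds]{Interpolation with few bounds: a cube-root law for the distance to perfect coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

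\begin{document}

\begin{abstract}
Simultaneous confidence bounds on the number of true discoveries can be strengthened by ``interpolation'', which combines two bounds at a time. Repeated interpolation may stop short of the ``perfectly coherent'' procedure, which extracts everything that the bounds imply. We determine how much can be lost, and how much is regained by combining $k$ bounds at a time, when the number of initial bounds is negligible relative to the size of the selected set. The sets may overlap arbitrarily. Suppose the perfectly coherent bound on the false discovery proportion is $q\in(0,1)$. Then the worst case for ordinary interpolation is exactly $q+q\log(1/q)$. For the strongest rule that combines $k$ bounds, applied any number of times, it is $q+(c(q)+o(1))k^{-1/3}$ as $k\to\infty$. Here $c(q)=\frac32\{q\,\varphi(\Phi^{-1}(q))^2\}^{1/3}$, with $\varphi$ and $\Phi$ the standard normal density and distribution function. Randomly overlapping sets attain both values asymptotically, with a number of hypotheses polynomial in the number of bounds.
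\end{abstract}

\maketitle

\section{Introduction}

A true discovery guarantee (TDG) procedure gives, simultaneously for all sets of hypotheses, a lower confidence bound on the number of false hypotheses in the set. Equivalently, it bounds every false discovery proportion (FDP) from above. Such procedures are often built from bounds on a few sets, called a reference family by \citet{Blanchard2020} and \citet{Durand2020}. These bounds are then propagated to all other sets by \emph{interpolation}. \citet{Goeman2021} call a procedure \emph{coherent} once interpolation no longer changes it.

Recently, \citet{Tran2026} and \citet{Perier2026} showed that a coherent procedure can imply better bounds than it reports. \citet{Tran2026} call a procedure \emph{perfectly coherent} when this does not happen. They prove that repeated interpolation reaches perfect coherence if the initial sets have a totally unimodular incidence matrix. They trace the failure in other cases to the fact that an interpolation step uses only two bounds, and they illustrate it with a meta-analysis of four overlapping studies, in which one true discovery is lost.

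This raises two questions. What remains of their theorem if nothing is assumed about the overlaps? And how far can it be improved by allowing a step to use $k$ bounds rather than two? We answer both in the regime suggested by meta-analysis, where the number of initial bounds is negligible relative to the number of selected hypotheses. We allow a step to draw \emph{every} conclusion about counts that follows from $k$ current bounds, and we allow any number of steps (Section~\ref{sec:order}).

Our main result is that, in this regime, the largest possible loss on the FDP scale is asymptotic to $c^\star k^{-1/3}$ as $k\to\infty$, where $c^\star\approx0.672$. For ordinary interpolation it is exactly $1/e$. We also find the sharp constant at each FDP level (Section~\ref{sec:distance}). The upper bound is a finite-sample inequality that needs only one step with more than two bounds (Section~\ref{sec:upper}). Most of the work lies in the matching lower bound, which shows that for randomly overlapping studies no sequence of steps does better to first order (Section~\ref{sec:lower}). The Discussion (Section~\ref{sec:discussion}) draws a practical conclusion and describes the limits of the results.

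\section{Interpolation of higher order}\label{sec:order}

Let $\cI$ be a finite set indexing the hypotheses, and let $\cI_1\subseteq\cI$ index the false ones. A \emph{bound function} is a map $d:2^{\cI}\to\mathbb Z$ with $0\le d(\cS)\le|\cS|$. A TDG procedure is a data-dependent bound function such that, under every distribution in the model, the event
\begin{equation*}
 d(\cS)\le|\cS\cap\cI_1|\quad\text{for all }\cS\subseteq\cI
\end{equation*}
has probability at least $1-\alpha$. The operations below act on the realized bounds and use no logical relations among the hypotheses themselves, so we treat $d$ as fixed. Every bound function is a possible realization: report it with probability $\alpha$, and report zero otherwise. The \emph{support family} of $d$ consists of the sets $\cR_1,\dots,\cR_n$ on which $d$ is positive.

The interpolation of $d$ is
\begin{equation*}
 \bar d(\cS)=\max_{\cU\subseteq\cI}\{d(\cU)-|\cU\setminus\cS|+d(\cS\setminus\cU)\}.
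\end{equation*}
Repeating it until nothing changes gives a coherent bound function $\check d$. The \emph{maximization} of $d$ is
\begin{equation*}
 \tilde d(\cS)=\min\{|\cJ\cap\cS|:\cJ\subseteq\cI,\ |\cJ\cap\cU|\ge d(\cU)\text{ for all }\cU\subseteq\cI\},
\end{equation*}
and $d$ is perfectly coherent if $d=\tilde d$.

For $k\ge2$, we define \emph{interpolation of order $k$} by
\begin{equation*}
 d^{[k]}(\cS)=\max_{\cU_1,\dots,\cU_k\subseteq\cI}\ \min\{|\cJ\cap\cS|:\cJ\subseteq\cI,\ |\cJ\cap\cU_j|\ge d(\cU_j)\text{ for }j=1,\dots,k\}.
\end{equation*}
This is the best bound for $\cS$ implied by some $k$ of the current bounds. It therefore dominates every sound rule with $k$ premises. We call $d$ \emph{$k$-coherent} if $d^{[k]}=d$, and we write $\check d_k$ for the result of repeating the operation until this holds. Later rounds may use the bounds derived earlier for arbitrary sets, so $\check d_k(\cS)$ can depend on all $n$ initial bounds. The following lemma is proved in Appendix~\ref{app:basic}.

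\begin{lemma}\label{lem:basic}
The function $\check d_k$ is the smallest $k$-coherent bound function that dominates $d$. Moreover,
\begin{equation*}
 \check d=\check d_2\le\check d_3\le\dots\le\tilde d,
\end{equation*}
and $\check d_k=\tilde d$ for $k\ge n$. If $d$ is a TDG procedure, then so is $\check d_k$.
\end{lemma}

\section{Distance to perfect coherence}\label{sec:distance}

For nonempty $\cS$, the FDP bounds given by repeated interpolation of order $k$ and by maximization are
\begin{equation*}
 Q_k(\cS)=1-\frac{\check d_k(\cS)}{|\cS|}\quad\text{and}\quad Q_\infty(\cS)=1-\frac{\tilde d(\cS)}{|\cS|}.
\end{equation*}
For $q\in(0,1)$, define
\begin{equation*}
 \Gamma_k(q)=\lim_{\eps\downarrow0}\ \sup\{Q_k(\cS):\ Q_\infty(\cS)\le q+\eps,\ n\le\eps|\cS|\}.
\end{equation*}
The supremum runs over all $\cI$, $d$ and $\cS$, and $n$ is the size of the support family of $d$. Thus $\Gamma_k(q)$ is the worst FDP bound that order $k$ can leave us with, when the initial bounds are few and imply an FDP of at most $q$.

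Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
\begin{equation*}
 \psi(q)=\varphi(\Phi^{-1}(q)),\qquad c(q)=\tfrac32\{q\,\psi(q)^2\}^{1/3},\qquad c^\star=\max_{0<q<1}c(q)\approx0.672.
\end{equation*}

\begin{theorem}\label{thm:main}
For every $q\in(0,1)$,
\begin{equation*}
 \Gamma_2(q)=q+q\log(1/q)\quad\text{and}\quad\lim_{k\to\infty}k^{1/3}\{\Gamma_k(q)-q\}=c(q).
\end{equation*}
The largest loss $\sup_q\{\Gamma_k(q)-q\}$ equals $1/e$ for $k=2$, and is $(c^\star+o(1))k^{-1/3}$ as $k\to\infty$.
\end{theorem}

In Appendix~\ref{app:main} we deduce Theorem~\ref{thm:main} from Theorems~\ref{thm:upper} and~\ref{thm:lower} below. For instance, bounds that imply an FDP of at most $0.05$ may interpolate to about $0.20$. The smallest order that guarantees a loss of at most $\tau$ at all levels is asymptotic to $(c^\star/\tau)^3$ as $\tau\to0$.

The exponent comes from a trade-off. A step can reach more than $k$ initial bounds by using unions of the initial sets. If these overlap at random, a union covering a small fraction $t$ of the hypotheses counts its overlaps twice, which raises the FDP bound by about $qt/2$. An average of $k$ such unions covers the hypotheses unevenly, with relative fluctuations of size $(kt)^{-1/2}$, and this costs about $\psi(q)(kt)^{-1/2}$. The minimum of the sum over $t$ is $c(q)k^{-1/3}$. The lower bound has to exclude every other strategy, including those that use large or irregular intermediate sets and those that accumulate gains from integer rounding over many rounds.

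We now place the result in the literature. Maximization is the optimal bound of \citet{Blanchard2020} expressed in true discoveries. It also underlies the strong coherence of \citet{Perier2026} and the logical closure of \citet{Clerico2026}. \citet[Theorem 3.6]{Durand2020} and \citet[Theorem 3]{Tran2026} give structural conditions under which nothing is lost. Both papers, and \citet{Perier2026}, give small examples with a loss of one discovery. We know of no earlier determination of the worst-case loss. The closest hierarchies we know are the $n$-coherent lower previsions studied by \citet{Pelessoni2015} and the partitioning valuations of \citet{Bangachev2023}. The latter restrict fractional covers to unions of the parts of a small partition, and their levels are compared multiplicatively.

Two of our tools are classical in set covering: randomized rounding of a fractional solution \citep{Raghavan1987}, and random set systems as hard instances \citep[see, e.g.,][Appendix C]{Chen2015}. The formula for $\Gamma_2$ follows from these ideas. The new part is the cube-root law with its sharp constant.

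\subsection{How much is guaranteed without total unimodularity?}\label{sec:upper}

The next theorem holds for every support family. Its proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let the support family of $d$ have $n$ members, and suppose that $Q_\infty(\cS)+n/|\cS|\le q\le1$. Then
\begin{equation}\label{upper2}
 Q_2(\cS)\le q+q\log(1/q).
\end{equation}
For all $k\ge2$ and $t,w>0$, with $B\sim\mathrm{Bin}(k,1-e^{-t})$,
\begin{equation}\label{upperk}
 Q_k(\cS)\le wktq+\E(1-wB)_+.
\end{equation}
In particular, $Q_k(\cS)\le q+1.2\,(q/k)^{1/3}$. Repeated ordinary interpolation followed by one step of order $k$ already achieves \eqref{upperk}.
\end{theorem}

\subsection{Randomly overlapping studies are asymptotically the worst case}\label{sec:lower}

A single construction, which does not depend on $k$, gives all the lower bounds.

\begin{example}\label{ex:random}
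Let $n\ge64$, $|\cI|=m\ge n^4$ and $p=n^{-1/3}$. For $l=1,\dots,n$, study $l$ examines a set $\cR_l\subseteq\cI$. The events $\{i\in\cR_l\}$ are independent and have probability $p$. For $q\in(0,1)$, let
\begin{equation*}
 d(\cR_l)=\lfloor(1-q)|\cR_l|\rfloor\quad\text{for }l=1,\dots,n,
\end{equation*}
and let $d$ vanish on all other sets.
\end{example}

Up to rounding, each study reports that its FDP is at most $q$. For instance, suppose study $l$ tests, at level $\alpha/n$, the partial conjunction hypothesis \citep{Benjamini2008} that $\cR_l$ contains fewer than $\lfloor(1-q)|\cR_l|\rfloor$ false hypotheses. Reporting the bound after each rejection is a TDG procedure, and $d$ is its outcome when all studies reject.

\begin{theorem}\label{thm:lower}
In Example~\ref{ex:random}, with probability tending to one as $n\to\infty$, the sets $\cR_1,\dots,\cR_n$ are such that for all $q,\eps\in(0,1)$:
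\begin{enumerate}[(i)]
\item $Q_\infty(\cI)\le q+2n^{-1/3}$;
\item $Q_2(\cI)\ge q+q\log(1/q)-2n^{-1/3}$;
\item $Q_k(\cI)\ge q+(1-\eps)c(q)k^{-1/3}$ whenever $k_0\le k\le n/k_0$, where $k_0$ depends only on $q$ and $\eps$.
\end{enumerate}
\end{theorem}

The full loss $c(q)k^{-1/3}$ thus appears as soon as $k\to\infty$ and $k=o(n)$, although nothing is lost at $k=n$. The proof, in Appendix~\ref{app:lower}, does not follow the rounds of interpolation. It constructs one $k$-coherent function that dominates $d$ and has a weak bound on $\cI$. By Lemma~\ref{lem:basic}, no number of rounds can pass it.

\section{Discussion}\label{sec:discussion}

For a meta-analysis of many hypotheses, our results argue against repairing interpolation by raising its order. Asymptotically, halving the worst-case loss takes eight times as many bounds per step. It is better to solve the linear programming relaxation \eqref{LP} of maximization, which gives a valid bound within $n$ discoveries of $\tilde d(\cS)$.

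The restriction on the number of bounds cannot simply be dropped from Theorem~\ref{thm:main}. For $\theta\in(0,1)$, Lemma~\ref{lem:round} with $V(\cS)=(1-\theta)|\cS|$ shows that $d(\cS)=(\lfloor\theta|\cS|\rfloor-k)_+$ is $k$-coherent. This function has $Q_k(\cI)\ge1-\theta$ and $Q_\infty(\cI)\le(k+1)/(\theta|\cI|)$. Finally, we have not determined $\Gamma_k(q)$ exactly for any fixed $k\ge3$, and we have not optimized the condition $m\ge n^4$.

\appendix

\section{Results and proofs relating to Lemma~\ref{lem:basic}}\label{app:basic}

\subsection{Proof of Lemma~\ref{lem:basic}}

The map $d\mapsto d^{[k]}$ is monotone, and $d(\cS)\le d^{[k]}(\cS)\le d^{[k+1]}(\cS)\le|\cS|$. Hence its iterates stop at the smallest $k$-coherent bound function above $d$, and $\check d_k\le\check d_{k+1}$. A set $\cJ$ that satisfies all the bounds of $d$ also satisfies those of $d^{[k]}$, and by induction those of $\check d_k$. This gives $\check d_k\le\tilde d$ and, with $\cJ=\cI_1$, the confidence guarantee. If $k\ge n$, one step can use the whole support family, so $d^{[k]}=\tilde d$.

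It remains to show that coherence and $2$-coherence agree. The choice $\cU_1=\cU$, $\cU_2=\cS\setminus\cU$ shows that $\bar d\le d^{[2]}$, so a $2$-coherent function is coherent. Conversely, let $d$ be coherent, and let $e$ equal $d$ on $\cU_1$ and $\cU_2$ and vanish elsewhere. Theorem 3 of \citet{Tran2026}, which is proved for each realization, states that $\tilde e=\check e$ if the incidence matrix of the support family of $e$ is totally unimodular. Every zero-one matrix with at most two rows has this property. Hence $\tilde e=\check e\le\check d=d$. Maximizing over $\cU_1,\cU_2$ gives $d^{[2]}=d$. \qed

\subsection{Bounds on false discoveries}

From now on we write $v(\cS)=|\cS|-d(\cS)$, and we define $\check v$, $\check v_k$ and $\tilde v$ in the same way. Put $[n]=\{1,\dots,n\}$ and $\cU_K=\bigcup_{l\in K}\cR_l$ for $K\subseteq[n]$. For a vector $x$, put $x(\cS)=\sum_{i\in\cS}x_i$. Passing from $\cJ$ to its complement gives
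\begin{equation}\label{vtilde}
 \tilde v(\cS)=\max\{|\cN|:\cN\subseteq\cS,\ |\cN\cap\cR_l|\le v(\cR_l)\text{ for all }l\}.
\end{equation}
Coherence means that $v(\cS)\le v(\cU)+v(\cS\setminus\cU)$ for all $\cS$ and $\cU$. It follows that
\begin{equation}\label{vcheck}
 \check v(\cS)=\min_{K\subseteq[n]}\Big\{\sum_{l\in K}v(\cR_l)+|\cS\setminus\cU_K|\Big\}.
\end{equation}
Indeed, ``$\le$'' follows by taking $\cU=\cR_l$ for each $l\in K$ in turn. The right-hand side is at most $v(\cS)$, and it is coherent, as one sees by taking the union of two minimizing sets $K$. This gives ``$\ge$''. The right-hand side is the interpolation bound of \citet{Durand2020}; this form of it and its coherence are in \citet[Lemma 2.1 and Proposition 2.5]{Perier2026}.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Consider the relaxation of \eqref{vtilde},
\begin{equation}\label{LP}
 \lambda=\max\{x(\cS):x\in[0,1]^{\cS},\ x(\cS\cap\cR_l)\le v(\cR_l)\text{ for all }l\}.
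\end{equation}
An optimal vertex has at most $n$ non-integer coordinates. Rounding them down gives $\tilde v(\cS)\le\lambda\le\tilde v(\cS)+n\le q|\cS|$. By duality, there are $y_l\ge0$ such that, with $f=\sum_ly_l\one_{\cR_l}$,
\begin{equation*}
 \lambda=\sum_ly_lv(\cR_l)+\sum_{i\in\cS}(1-f(i))_+.
\end{equation*}

Draw independent sets $K_1,\dots,K_k\subseteq[n]$, each containing $l$ independently with probability $1-e^{-ty_l}\le ty_l$. Let $B_i$ be the number of $j$ with $i\in\cU_{K_j}$, so that $B_i\sim\mathrm{Bin}(k,1-e^{-tf(i)})$. Suppose that $\cN\subseteq\cS$ satisfies the $k$ bounds $|\cN\cap\cU_{K_j}|\le\check v(\cU_{K_j})$. Summing $1\le wB_i+(1-wB_i)_+$ over $i\in\cN$ and using \eqref{vcheck}, we get
\begin{equation}\label{onestep}
 |\cN|\le w\sum_{j=1}^k\sum_{l\in K_j}v(\cR_l)+\sum_{i\in\cS}(1-wB_i)_+.
\end{equation}
So one step of order $k$ applied to $\check d$ gives a bound at most the right-hand side, for every outcome of the draw. Taking expectations,
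\begin{equation*}
 \check v_k(\cS)\le wkt\sum_ly_lv(\cR_l)+\sum_{i\in\cS}h(f(i)),\qquad h(u)=\E\big(1-w\,\mathrm{Bin}(k,1-e^{-tu})\big)_+.
\end{equation*}

The expectation of a nonincreasing convex function of a binomial variable is nonincreasing and convex in the success probability. Since $1-e^{-tu}$ is increasing and concave in $u$, the function $h$ is nonincreasing and convex. Also $h(0)=1$ and $1-h(1)=\E\min(1,wB)\le wkt$. Therefore
\begin{equation*}
 h(u)\le h(1)+wkt\,(1-u)_+\quad\text{for all }u\ge0.
\end{equation*}
Hence $\check v_k(\cS)\le wkt\lambda+|\cS|h(1)$, which gives \eqref{upperk}.

With a single set $K_1$ and $w=1$, the right-hand side of \eqref{onestep} bounds $\check v(\cS)$ itself, by \eqref{vcheck}. The same calculation then gives $Q_2(\cS)\le tq+e^{-t}$, and minimizing over $t$ proves \eqref{upper2}.

Finally, take $w=1/\E B$ in \eqref{upperk}. Then $wkt=t/(1-e^{-t})\le1+t$ and
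\begin{equation*}
 \E(1-wB)_+\le\tfrac12\Var(wB)^{1/2}=\tfrac12\{k(e^t-1)\}^{-1/2}\le\tfrac12(kt)^{-1/2}.
\end{equation*}
The minimum of $qt+\frac12(kt)^{-1/2}$ over $t$ is $3\{q/(16k)\}^{1/3}\le1.2\,(q/k)^{1/3}$. \qed

\section{Results and proofs relating to Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Technical results for independent Bernoulli variables}\label{app:bernoulli}

Fix $q\in(0,1)$. Let $\omega_1,\dots,\omega_n$ be independent Bernoulli$(p)$ variables on an atomless probability space, with $0<p\le1/2$. A \emph{linear form} is a function $\sum_la_l\omega_l$ with all $a_l\ge0$. Put $u_K=\max_{l\in K}\omega_l$, with $u_\varnothing=0$.

The function $\rho(y)=qy+(-y)_+$ is convex, positively homogeneous and $1$-Lipschitz, and $\rho(y)\ge q(1-q)|y|$. For a standard normal $Z$,
\begin{equation}\label{rho}
 qy+(1-y)_+=q+\rho(y-1)\quad\text{and}\quad\min_z\E\rho(Z-z)=\psi(q).
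\end{equation}
The second identity holds because $\E\rho(Z-z)=z\Phi(z)+\varphi(z)-qz$ is minimized where $\Phi(z)=q$.

We use two published inequalities. Write $\partial_lg=g|_{\omega_l=1}-g|_{\omega_l=0}$. The Efron--Stein inequality \citep[Theorem 3.1]{Boucheron2013} gives
\begin{equation}\label{ES}
 \Var g\le p(1-p)\sum_l\E(\partial_lg)^2.
\end{equation}
If $X_l$ are independent and centered with total variance $\sigma^2>0$, and $g$ is $1$-Lipschitz, then \citet[Theorem 1.1]{Goldstein2010} gives
\begin{equation}\label{CLT}
 \Big|\E g\Big(\sum_lX_l\Big)-\E g(\sigma Z)\Big|\le\sigma^{-2}\sum_l\E|X_l|^3.
\end{equation}

\begin{lemma}\label{lem:large}
There are an absolute constant $C$ and a number $\delta=\delta(q)\in(0,1/4]$ such that, for every linear form $f=\sum_la_l\omega_l$ and $r=\E|f-1|$:
\begin{enumerate}[(i)]
\item $\sum_{l:a_l>r}pa_l\le Cr$ and $\sum_{l:a_l\le r}pa_l^2\le Cr^2$;
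\item $q\E f+\E[\one_T(1-f)_+]\ge q+q(1-q)r/2$ for every event $T$ with $\PP(T^c)\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $r>0$ because $\PP(f=0)>0$. For $0\le\theta\le1/(2r)$, we have $|\E e^{\mathrm i\theta f}|=|\E e^{\mathrm i\theta(f-1)}|\ge1-\theta r\ge1/2$. Hence
\begin{equation*}
 \tfrac14\le\prod_l\{1-2p(1-p)(1-\cos\theta a_l)\}\le\exp\Big\{-p\sum_l(1-\cos\theta a_l)\Big\}.
\end{equation*}
Take logarithms, average over $\theta$, and use $1-(\sin y)/y\ge\min(1,y^2)/7$. This gives
\begin{equation*}
 p\sum_l\min(1,a_l^2/r^2)\le C_1:=28\log4.
\end{equation*}
The second bound in (i) follows, and $H=\{l:a_l>r\}$ satisfies $p|H|\le C_1$. The form $f_H=\sum_{l\in H}a_l\omega_l$ vanishes with probability $(1-p)^{|H|}\ge e^{-2C_1}$. By Jensen's inequality,
\begin{equation*}
 e^{-2C_1}\E f_H\le\E|f_H-\E f_H|\le\E|f-\E f|\le2r,
\end{equation*}
which proves the first bound in (i).

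With $f'=f-f_H$, we have $(1-f)_+\le|1-\E f|+\E f_H+|f'-\E f'|$. So (i) gives $\|(1-f)_+\|_2\le C_2r$ for an absolute constant $C_2$. By \eqref{rho} and the Cauchy--Schwarz inequality, the left-hand side in (ii) is at least $q+q(1-q)r-C_2r\sqrt\delta$. It remains to choose $\delta$ small.
\end{proof}

\begin{lemma}\label{lem:medium}
For every $b\in(0,1/2)$ there is $\gamma>0$ such that, whenever $p\le\gamma$ and $b\le\PP(A)\le1-b$, every linear form $f$ satisfies
\begin{equation*}
 q\E f+\E[\one_A(1-f)_+]\ge q\PP(A)+2\gamma.
\end{equation*}
\end{lemma}

\begin{proof}
Since $f\ge0$, the left-hand side equals $q\PP(A)+\E\rho(f-\one_A)$. If no $\gamma$ works, there is a sequence of instances with $p\to0$ and $\E|f-\one_A|\to0$. Along a subsequence, $f$ converges in distribution to a nondegenerate Bernoulli variable. The summands of $f$ are independent, and each is nonzero with probability at most $p$. By Khintchine's theorem, a limit in distribution of sums of independent, uniformly negligible variables is infinitely divisible \citep[\S24]{Gnedenko1954}. This is a contradiction, since a sum of two independent nondegenerate variables takes at least three values.
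\end{proof}

The next lemma produces the constant $c(q)$. From here on, $p=n^{-1/3}$ and $s=k^{-1/3}$.

\begin{lemma}\label{lem:key}
For every $\eps\in(0,1)$ there is $\beta>0$ with the following property. For all $\xi,C_0>0$ there is $k_0$ such that, if $k_0\le k\le n/k_0$, then
\begin{equation*}
 \Psi:=qp\sum_{j=1}^kw_j|K_j|+(1+\xi)q\E f+\E[\one_T(1-G)_+]\ \ge\ q+(1-\eps)c(q)s.
\end{equation*}
Here $G=f+\sum_{j=1}^kw_ju_{K_j}$, where $f$ is any linear form, $w_j\ge0$ and $p|K_j|\le\beta$, and $T$ is any event with $\PP(T^c)\le C_0s$.
\end{lemma}

\begin{proof}
Choose $\beta\in(0,\psi(q)^2)$ so small that
\begin{equation}\label{beta}
 \tfrac32\{q(1-\beta)(\psi(q)-\sqrt\beta)^2\}^{1/3}>(1-\eps)c(q).
\end{equation}
Asymptotic notation refers to $k_0\to\infty$, and is uniform in everything except $q,\eps,\xi,C_0$. Thus $s=o(1)$ and $p=o(s)$. We may assume that $\Psi\le q+c(q)s$. Put
\begin{gather*}
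 t_j=p|K_j|,\qquad N_j=\sum_{l\in K_j}\omega_l,\qquad F=f+\sum_jw_jN_j=\sum_la_l\omega_l,\\
 \Delta=F-G=\sum_jw_j(N_j-1)_+,\qquad D=\E\Delta,\qquad r=\E|F-1|.
\end{gather*}
Note that $a_l\ge\sum_{j:l\in K_j}w_j$ and $0\le\partial_lG\le a_l$.

\emph{Step 1: removing $T$.} We have $\Psi=q\E F+\xi q\E f+\E[\one_T(1-G)_+]$ and $G\le F$. So Lemma~\ref{lem:large}(ii) gives $\Psi\ge q+q(1-q)r/2+\xi q\E f$. Consequently,
\begin{equation}\label{apriori}
 r=O(s),\qquad\E f=O(s),\qquad\E F=1+O(s),\qquad\sum_jw_jt_j=1+O(s).
\end{equation}
By \eqref{rho},
\begin{equation}\label{split}
 \Psi-q\ge qD+\E\rho(G-1)-\E[\one_{T^c}(1-G)_+].
\end{equation}
The last expectation is at most $C_0s$. Hence $D=O(s)$ and $\E G=1+O(s)$.

Let $G'\le G$ be obtained from $G$ by setting $\omega_l=0$ whenever $a_l>r$. Lemma~\ref{lem:large}(i), applied to $F$, gives $\E(G-G')\le Cr$. Together with \eqref{ES}, it also gives $\Var G'\le Cr^2$. Therefore $\|(1-G)_+\|_2\le\|1-G'\|_2=O(s)$. By the Cauchy--Schwarz inequality, the last expectation in \eqref{split} is in fact $O(s^{3/2})$, and
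\begin{equation}\label{step1}
 \Psi-q\ge qD+\E\rho(G-1)-o(s).
\end{equation}

\emph{Step 2: the cost of uneven coverage.} Let
\begin{equation*}
 \Lambda=\{l:a_l\le s^{3/2}\},\qquad M=\sum_{l\in\Lambda}a_l(\omega_l-p),\qquad\sigma^2=\Var M=p(1-p)\sum_{l\in\Lambda}a_l^2.
\end{equation*}
Let $\bar G$ and $\bar\Delta$ be the conditional expectations of $G$ and $\Delta$ given $(\omega_l)_{l\in\Lambda}$. Then $\bar G=\E G+M-(\bar\Delta-D)$. The variable
\begin{equation*}
 \partial_l\Delta=\sum_{j:l\in K_j}w_j\one\{N_j-\omega_l\ge1\}
\end{equation*}
lies in $[0,a_l]$ and has mean at most $\beta a_l$. Hence $\E(\partial_l\bar\Delta)^2\le\E(\partial_l\Delta)^2\le\beta a_l^2$ for $l\in\Lambda$, and \eqref{ES} gives $\Var\bar\Delta\le\beta\sigma^2$. For $M$, the error in \eqref{CLT} is at most $s^{3/2}$, and there is no error if $\sigma=0$. Using Jensen's inequality and then \eqref{rho}, we obtain
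\begin{align}
 \E\rho(G-1)\ge\E\rho(\bar G-1)&\ge\E\rho(M+\E G-1)-\sqrt\beta\,\sigma\nonumber\\
 &\ge(\psi(q)-\sqrt\beta)\,\sigma-s^{3/2}.\label{step2}
\end{align}

\emph{Step 3: the trade-off.} By Lemma~\ref{lem:large}(i), treating $a_l>r$ and $a_l\le r$ separately,
\begin{equation*}
 \sum_{l\notin\Lambda}pa_l\le Cr+Cr^2s^{-3/2}=o(1).
\end{equation*}
Put $\tau_j=p|K_j\cap\Lambda|\le t_j$. The last display and \eqref{apriori} give $\sum_jw_j\tau_j=1+o(1)$. Let $X=\sum_jw_j\tau_j^2$ and $Y=\sum_jw_j^2\tau_j$. Since $w_j\tau_j=(w_j\tau_j^2)^{1/3}(w_j^2\tau_j)^{1/3}$, H\"older's inequality gives
\begin{equation}\label{holder}
 kXY\ge\Big(\sum_{j=1}^kw_j\tau_j\Big)^3=1+o(1).
\end{equation}
From $a_l^2\ge\sum_{j:l\in K_j}w_j^2$ we get $\sigma^2\ge(1-p)Y$. Moreover,
\begin{equation*}
 \E(N_j-1)_+\ge\PP(N_j=2)\ge\tfrac12(1-\beta)t_j(t_j-p),
\end{equation*}
so $D\ge\frac12(1-\beta)X-O(p)$. Substituting these bounds and \eqref{step2} into \eqref{step1} yields
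\begin{align*}
 \Psi-q&\ge\tfrac12q(1-\beta)X+(\psi(q)-\sqrt\beta)\sqrt{(1-p)Y}-o(s)\\
 &\ge\tfrac32\{q(1-\beta)(\psi(q)-\sqrt\beta)^2(1-p)XY\}^{1/3}-o(s).
\end{align*}
The second line is the arithmetic--geometric mean inequality, with the second term split into two halves. Now \eqref{holder} and \eqref{beta} finish the proof.
\end{proof}

\subsection{Technical results for Example~\ref{ex:random}}

Let $\mu$ be the uniform probability measure on $\cI$, and write $\mu(g)=m^{-1}\sum_{i\in\cI}g(i)$. A function of $\omega_1,\dots,\omega_n$ becomes a function on $\cI$ by setting $\omega_l=\one_{\cR_l}$. The symbols $\PP$ and $\E$ keep their meaning from Appendix~\ref{app:bernoulli}.

Let $\mathcal G$ consist of the functions $f+\sum_{j=1}^nw_ju_{K_j}$, where $f$ is a linear form, $w_j\ge0$ and $K_j\subseteq[n]$. We call the family $\cR_1,\dots,\cR_n$ \emph{regular} if
\begin{equation*}
 |\mu(G<y)-\PP(G<y)|\le p^2\quad\text{for all }G\in\mathcal G\text{ and }y\in\mathbb R.
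\end{equation*}
Taking $G=\omega_l$, $G=\omega_l+\omega_{l'}$ with $l\ne l'$, and $G=u_K$, we see that a regular family satisfies
\begin{equation}\label{marginals}
 |\mu(\cR_l)-p|\le p^2,\qquad\mu(\cR_l\cap\cR_{l'})\le2p^2,\qquad\mu(\cI\setminus\cU_K)\ge(1-p)^{|K|}-p^2.
\end{equation}

\begin{lemma}\label{lem:transfer}
The family in Example~\ref{ex:random} is regular with probability tending to one. If it is regular, then for all $G\in\mathcal G$ and $\cT\subseteq\cI$ there is an event $T$ with $\PP(T)=\mu(\cT)$ and
\begin{equation*}
 \mu(\one_{\cT}(1-G)_+)\ge\E[\one_T(1-G)_+]-p^2.
\end{equation*}
\end{lemma}

\begin{proof}
The membership vectors of the $m$ hypotheses are independent copies of $(\omega_1,\dots,\omega_n)$. If a class of sets picks out at most $N$ subsets of any $m$ points, then its empirical measure has uniform error above $\eta$ with probability at most $8Ne^{-m\eta^2/32}$ \citep[Theorem 12.5]{Devroye1996}. For fixed $K_1,\dots,K_n$, the sets $\{G<y\}$ are preimages of half-spaces in $\mathbb R^{2n}$. By Sauer's lemma we may therefore take $N=2^{n^2}(m+1)^{2n+1}$. With $\eta^2=n^{-4/3}$, the bound tends to zero uniformly in $m\ge n^4$.

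For the second claim, let $T^c$ be an event of probability $\mu(\cT^c)$ on which $G$ takes its smallest values. Then
\begin{equation*}
 \PP(T\cap\{G<y\})=\big(\PP(G<y)-\mu(\cT^c)\big)_+\le\mu(\cT\cap\{G<y\})+p^2.
\end{equation*}
Integrate over $y\in[0,1]$.
\end{proof}

For $\cT\subseteq\cI$, define
\begin{align}
 L(\cT)&=\max\{\mu(x):0\le x\le\one_{\cT},\ \mu(x\omega_l)\le qp\text{ for all }l\}\label{Lprimal}\\
 &=\min_f\{q\E f+\mu(\one_{\cT}(1-f)_+)\}.\label{Ldual}
\end{align}
The minimum is over linear forms, and the equality is linear programming duality. The function $L$ is nondecreasing, and $L(\cR_l)\le qp$.

\begin{lemma}\label{lem:small}
Suppose the family is regular and $\mu(\cA)\le q^2/2$. Then there is $K\subseteq[n]$ with $p|K|\le\mu(\cA)/q$ and
\begin{equation*}
 L(\cA)\ge qp|K|+\{1-2\mu(\cA)/q^2\}\,\mu(\cA\setminus\cU_K).
\end{equation*}
\end{lemma}

\begin{proof}
Let $K$ minimize $qp|K|+\mu(\cA\setminus\cU_K)$. Comparison with the empty set gives $qp|K|\le\mu(\cA)$. Adding an index $l\notin K$ shows that $\mu(\cR_l\cap(\cA\setminus\cU_K))\le qp$. Removing an index $l\in K$ shows that $\cA_l=(\cA\cap\cR_l)\setminus\cU_{K\setminus\{l\}}$ has measure at least $qp$.

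Let $x=qp/\mu(\cA_l)$ on $\cA_l$ for $l\in K$, let $x=1-2\mu(\cA)/q^2$ on $\cA\setminus\cU_K$, and let $x=0$ elsewhere. Then $\mu(x\omega_l)=qp$ for $l\in K$. For $l\notin K$, \eqref{marginals} gives
\begin{equation*}
 \mu(x\omega_l)\le\{1-2\mu(\cA)/q^2\}qp+2p^2|K|\le qp.
\end{equation*}
So $x$ is feasible for $L(\cA)$, and $\mu(x)$ is the stated lower bound.
\end{proof}

The last lemma controls the gains from integer rounding, over all rounds at once.

\begin{lemma}\label{lem:round}
Let $V:2^{\cI}\to[0,\infty)$ be nondecreasing. Suppose that for all $\cT\subseteq\cI$ and $\cA_1,\dots,\cA_k\subseteq\cT$ there is $x\in[0,1]^{\cT}$ with $x(\cT)=V(\cT)$ and $x(\cA_j)\le V(\cA_j)$ for all $j$. Put
\begin{equation*}
 v^\star(\cT)=\min\{|\cT|,\lceil V(\cT)\rceil+k\}.
\end{equation*}
Then $d^\star(\cT)=|\cT|-v^\star(\cT)$ is $k$-coherent.
\end{lemma}

\begin{proof}
Fix $\cT,\cU_1,\dots,\cU_k$, put $\cA_j=\cU_j\cap\cT$, and take $x$ as in the assumption. Since $v^\star$ is nondecreasing, it suffices to find $\cN\subseteq\cT$ with $|\cN|=v^\star(\cT)$ and $|\cN\cap\cA_j|\le\lceil V(\cA_j)\rceil+k$ for all $j$. Then $\cJ=\cI\setminus\cN$ satisfies the $k$ bounds of $d^\star$ and has $|\cJ\cap\cT|=d^\star(\cT)$.

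If $|\cT|\le\lceil V(\cT)\rceil+k$, take $\cN=\cT$. This works because $V(\cA_j)\ge x(\cA_j)\ge V(\cT)-|\cT\setminus\cA_j|$.

Otherwise, let $x'$ be a vertex minimizing $x'(\cT)$ over
\begin{equation*}
 \{x'\in[0,1]^{\cT}:x'(\cT\setminus\cA_j)\ge x(\cT\setminus\cA_j)\text{ for }j=1,\dots,k\}.
\end{equation*}
It has at most $k$ non-integer coordinates and $x'(\cT)\le V(\cT)$. So its support has at most $V(\cT)+k$ elements. Enlarge the support to a set $\cN\subseteq\cT$ of size $\lceil V(\cT)\rceil+k$. Then
\begin{equation*}
 |\cN\setminus\cA_j|\ge\lceil V(\cT)-V(\cA_j)\rceil\ge\lceil V(\cT)\rceil-\lceil V(\cA_j)\rceil,
\end{equation*}
which gives the required bound on $|\cN\cap\cA_j|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:transfer}, it suffices to treat a regular family. Note that $v(\cR_l)=\lceil q|\cR_l|\rceil$ and $p\le1/4$.

\begin{proof}[Proof of (i)]
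Let $f=(np)^{-1}\sum_l\omega_l$. Then $\E(1-f)_+\le\frac12(np)^{-1/2}=p/2$, so regularity gives $\mu((1-f)_+)\le p/2+p^2$. Every $\cN$ that is feasible in \eqref{vtilde} therefore satisfies
\begin{equation*}
 \mu(\cN)\le\mu(\one_{\cN}f)+\mu((1-f)_+)\le q(1+p)+\frac1{pm}+\frac p2+p^2\le q+2p.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of (ii)]
Put $g=q+q\log(1/q)=\min_{t\ge0}(qt+e^{-t})\le1$. For $K\subseteq[n]$, let $t=p|K|/(1-p)$, so that $(1-p)^{|K|}\ge e^{-t}$. By \eqref{marginals}, the expression minimized in \eqref{vcheck} for $\cS=\cI$, divided by $m$, is at least
\begin{equation*}
 (1-p)^2qt+e^{-t}-p^2\ge(1-p)^2g-p^2\ge g-2p.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of (iii)]
Take $\delta$ from Lemma~\ref{lem:large} and $\beta$ from Lemma~\ref{lem:key}. Let
\begin{equation*}
 b=\min\{\delta,\ \beta q,\ \eps(1-q)q^2/2\},
\end{equation*}
and take $\gamma$ from Lemma~\ref{lem:medium}. Put $\xi=\eps\gamma$ and $C_0=(c(q)+1)/(\eps q)$. All these numbers depend only on $q$ and $\eps$. Let $k_0\le k\le n/k_0$ with $k_0$ large, so that $p\le\gamma$ and Lemma~\ref{lem:key} applies. By \eqref{Ldual} and Lemmas~\ref{lem:large}, \ref{lem:medium} and~\ref{lem:transfer},
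\begin{align}
 L(\cA)&\ge q-p^2&&\text{if }\mu(\cA)\ge1-\delta,\label{Llarge}\\
 L(\cA)&\ge q\mu(\cA)+\gamma&&\text{if }b\le\mu(\cA)\le1-\delta.\label{Lmedium}
\end{align}

Put $q_0=q/(1+p)$ and $q_1=q+(1-\eps)c(q)s-p^2$. Define the nondecreasing set function
\begin{equation*}
 W(\cT)=\begin{cases}\max\{L(\cT),\ (1-\eps)q_1+\eps q_0\mu(\cT)\}&\text{if }\mu(\cT)\ge1-\delta,\\ L(\cT)&\text{otherwise.}\end{cases}
\end{equation*}
We claim that for all $\cT$ and $\cA_1,\dots,\cA_k\subseteq\cT$ there is $x$ with
\begin{equation}\label{claim}
 0\le x\le\one_{\cT},\qquad\mu(x)=W(\cT),\qquad\mu(x\one_{\cA_j})\le W(\cA_j)\text{ for all }j.
\end{equation}

If $W(\cT)=L(\cT)$, a maximizer in \eqref{Lprimal} works, because its restriction to $\cA_j$ is feasible for $L(\cA_j)$. So suppose that $W(\cT)>L(\cT)$. Then $\mu(\cT)\ge1-\delta$, and \eqref{Llarge} gives
\begin{equation*}
 q-p^2<W(\cT)\le q+c(q)s-\eps q\mu(\cT^c).
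\end{equation*}
Hence $\mu(\cT^c)\le C_0s$. If $\mu(\cA_j)<b$, let $K_j$ be the set given by Lemma~\ref{lem:small} for $\cA_j$, so that $p|K_j|\le\beta$. Otherwise let $K_j=\varnothing$. Consider maximizing $\mu(x')$ subject to
\begin{equation*}
 0\le x'\le\one_{\cT},\qquad\mu(x'u_{K_j})\le qp|K_j|\text{ for all }j,\qquad\mu(x'\omega_l)\le(1+\xi)qp\text{ for all }l.
\end{equation*}
By duality, the optimal value is
\begin{equation*}
 \min_{f,\ w\ge0}\Big\{qp\sum_jw_j|K_j|+(1+\xi)q\E f+\mu\Big(\one_{\cT}\Big(1-f-\sum_jw_ju_{K_j}\Big)_+\Big)\Big\}.
\end{equation*}
By Lemmas~\ref{lem:key} and~\ref{lem:transfer}, this is at least $q_1$. After scaling down, there is a feasible $x'$ with $\mu(x')=q_1$. Put
\begin{equation*}
 x=(1-\eps)x'+\eps q_0\one_{\cT}.
\end{equation*}
Then $\mu(x)=W(\cT)$, and $\eps q_0\le x\le1-\eps(1-q)$ on $\cT$. We check the last condition in \eqref{claim} for $\cA=\cA_j$ in three cases.
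\begin{itemize}
\item If $\mu(\cA)\ge1-\delta$, then
\begin{equation*}
 \mu(x\one_{\cA})\le(1-\eps)q_1+\eps q_0\mu(\cA)\le W(\cA).
\end{equation*}
\item If $b\le\mu(\cA)<1-\delta$, note that $x'\one_{\cA}/(1+\xi)$ is feasible for $L(\cA)$, and that $L(\cA)\le1$. So \eqref{Lmedium} gives
\begin{equation*}
 \mu(x\one_{\cA})\le(1-\eps)(1+\xi)L(\cA)+\eps\{L(\cA)-\gamma\}\le L(\cA)+\xi-\eps\gamma=L(\cA).
\end{equation*}
\item If $\mu(\cA)<b$, note that $q_0\mu(\cU_{K_j})\le qp|K_j|$ by \eqref{marginals}. So Lemma~\ref{lem:small} and the choice of $b$ give
\begin{equation*}
 \mu(x\one_{\cA})\le qp|K_j|+\{1-\eps(1-q)\}\,\mu(\cA\setminus\cU_{K_j})\le L(\cA).
\end{equation*}
\end{itemize}
This proves \eqref{claim}.

Multiplying $x$ by $1-2p$ shows that $V=(1-2p)mW$ satisfies the assumption of Lemma~\ref{lem:round}. Let $d^\star$ be the resulting $k$-coherent function. Since $\mu(\cR_l)<1-\delta$, we have $W(\cR_l)=L(\cR_l)\le qp$. For large $k_0$ we also have $k+1\le qn^{10/3}\le qp^2m$. Hence
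\begin{equation*}
 v^\star(\cR_l)\le(1-2p)qpm+k+1\le q(p-p^2)m\le v(\cR_l).
\end{equation*}
Thus $d^\star\ge d$, and Lemma~\ref{lem:basic} gives $\check d_k\le d^\star$. Therefore
\begin{equation*}
 Q_k(\cI)\ge v^\star(\cI)/m\ge(1-2p)W(\cI)\ge q+(1-\eps)^2c(q)s-O(p).
\end{equation*}
Since $p\le k_0^{-1/3}s$, this is at least $q+(1-\eps)^3c(q)s$ for large $k_0$. Running the argument with $\eps/3$ in place of $\eps$ proves (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $k$, take $m=n^4$ in Theorem~\ref{thm:lower}, and let $n\to\infty$. Parts (i) and (ii) give $\Gamma_2(q)\ge q+q\log(1/q)$. Parts (i) and (iii) give $\Gamma_k(q)\ge q+(1-\eps)c(q)k^{-1/3}$ for $k\ge k_0(q,\eps)$. These are the required lower bounds.

Applying Theorem~\ref{thm:upper} with $q+2\eps$ in place of $q$ and letting $\eps\downarrow0$, we see that \eqref{upper2} and \eqref{upperk} also bound $\Gamma_2(q)$ and $\Gamma_k(q)$. This settles $k=2$, since the maximum of $q\log(1/q)$ is $1/e$.

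For large $k$, fix $\theta>0$ and $z\in\mathbb R$. Put $s=k^{-1/3}$ and
\begin{equation*}
 t=\theta s,\qquad\pi=1-e^{-t},\qquad\sigma^2=\frac{1-\pi}{k\pi},\qquad w=\frac1{k\pi(1+\sigma z)}.
\end{equation*}
Then $\sigma=(\theta^{-1/2}+o(1))s$ and $wkt=1+t/2-\sigma z+O(s^2)$. Write $B=k\pi(1+\sigma Z_k)$. The variable $Z_k$ has mean zero and variance one, and it converges in distribution to $Z$ because $k\pi(1-\pi)\to\infty$. By uniform integrability,
\begin{equation*}
 \E(1-wB)_+=\frac{\sigma}{1+\sigma z}\,\E(z-Z_k)_+=\sigma\{\E(z-Z)_++o(1)\}.
\end{equation*}
So \eqref{upperk} gives, uniformly in $q\in(0,1)$,
\begin{equation*}
 k^{1/3}\{\Gamma_k(q)-q\}\le\ell_{\theta,z}(q)+o(1),\qquad\ell_{\theta,z}(q)=\frac{q\theta}2+\frac{\E(z-Z)_+-qz}{\sqrt\theta}.
\end{equation*}
The choice $z=\Phi^{-1}(q)$ and $\theta=(\psi(q)/q)^{2/3}$ gives $\ell_{\theta,z}(q)=c(q)$, which proves the limit for fixed $q$.

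Finally, $\inf_{\theta,z}\ell_{\theta,z}(q)=0$ for $q\in\{0,1\}$. Hence, for each $\eps>0$, the open sets $\{q:\ell_{\theta,z}(q)<c^\star+\eps\}$ cover $[0,1]$. A finite subcover shows that
\begin{equation*}
 \limsup_{k\to\infty}\ k^{1/3}\sup_q\{\Gamma_k(q)-q\}\le c^\star+\eps.
\end{equation*}
The lower bound at a maximizer of $c$ gives the reverse inequality. \qed

\end{document}
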